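# The Sharp Rank Bound for Subspace Pursuit on Low-Rank Matrix Varieties and Its Application in Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace pursuit minimizes a smooth loss plus a nuclear norm penalty by alternating between rank increases and Riemannian optimization at the current rank. We determine how far the rank must be increased. Suppose that the loss has curvature at most $L$ along rank-one directions and is $\mu$-strongly convex between the iterates and matrices of rank at most $r$. Put $\kappa=L/\mu$. If every stage ends at a stationary point no worse than its warm start, then stage $k$ leaves at most the fraction
$$\left(\frac{(4\kappa r-k)_+}{4\kappa r+k}\right)^2$$
of the initial gap to the best matrix of rank at most $r$. The gap therefore closes completely by rank $\lceil4\kappa r\rceil$. Earlier bounds for greedy methods contain a logarithm of the accuracy or of the condition number. We show that the whole curve is attained as $\kappa\to\infty$, and that the constant 4 cannot be lowered even for noiseless least squares. The same results hold for orthogonal matching pursuit. We also treat inexact stages, and apply the bound to the matrix subproblem of low-rank representation.

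## 1 Introduction

Riemannian optimization is widely used for matrix completion, regression and subspace clustering, because a matrix of small rank can be stored and updated through its factors. The appropriate rank is seldom known in advance. A common remedy is to optimize at a small rank, add the leading singular directions of the gradient, and optimize again. Versions of this strategy were developed by Mishra *et al.* [2], Tan *et al.* [3, 4], and Uschmajew and Vandereycken [5].

Chen, Sun, Gao and Hu [1] combined this *subspace pursuit* with an accelerated inner solver and an augmented Lagrangian method for low-rank representation (LRR). The savings of such a method depend on the rank at which the pursuit can stop. Their theoretical stopping rule lets the rank grow up to that of the data matrix. This leaves a basic question: if a good solution of rank $r$ exists, what rank does the pursuit need to match it?

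One approach is to increase the rank until all local minima are good. This can require a rank of order $\kappa^2r$, where $\kappa$ is the condition number. See R. Y. Zhang [6] for the positive semidefinite case.

A second approach follows the decrease of the objective from stage to stage. Tan *et al.* [3] proved a linear decrease under a restricted isometry condition. For general losses, greedy rank-one methods [7, 8, 9] reduce the gap by a factor $e^{-ck/(\kappa r)}$ in $k$ stages. Relative accuracy $\varepsilon$ then costs rank $O(\kappa r\log(1/\varepsilon))$, and these bounds never close the gap at a finite rank.

The same logarithm occurs for sparse vectors, where the method is orthogonal matching pursuit (OMP) or forward regression [10, 11, 12]. The closest earlier result is due to T. Zhang [13]. By treating the coefficients of the target scale by scale, he showed that $O(\kappa r\log\kappa)$ steps of OMP suffice, up to an additive error governed by the gradient at the target. Under restricted isometry, this approach gives a residual within a constant factor of the best $r$-term residual [14]. Somani *et al.* [15] gave lower bounds for OMP that match up to logarithmic factors.

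Other algorithms have been designed to obtain a linear dependence on $\kappa$. Axiotis and Sviridenko used adaptive regularization to reach sparsity $O(\kappa r)$ [16, 17] and rank $O(r(\kappa+\log(1/\varepsilon)))$ [17]. The thresholding operators of Liu and Barber [18] close the gap in the limit at rank about $2\kappa'r$. Here $\kappa'$ involves smoothness along all low-rank directions, and can be much larger than the rank-one quantity used below.

We show that the pursuit itself has a linear rank bound, and we find its constant. There are three contributions.

1. Under rank-one smoothness and restricted strong convexity, subspace pursuit at rank $\lceil4\kappa r\rceil$ is at least as good as every matrix of rank at most $r$. There is no additive error, and the inner solver only has to find stationary points.
2. The bound for smaller ranks is asymptotically exact. The constant 4 is also optimal for exact recovery from noiseless linear measurements.
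3. The upper and lower bounds hold for OMP as well. In particular, the logarithms in [11, 13] and the additive error in [13] can be removed.

Section 2 fixes the notation. Section 3 presents the algorithm and the main theorem, and Section 4 gives applications. Section 5 describes the worst cases, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $t_+=\max\{t,0\}$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, the spectral norm by $\|\cdot\|_2$, and the nuclear norm by $\|\cdot\|_*$. Singular values $\sigma_i(A)$ are listed in decreasing order. We use von Neumann's trace inequality [19], valid for any two matrices of the same size:
$$\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B).\tag{1}$$

### 2.2 Fixed-rank Manifolds and Low-rank Varieties

Let $\mathcal M_s$ be the manifold of real $m\times n$ matrices of rank $s$, and $\mathcal M_{\le s}$ the variety of those of rank at most $s$. Let $X=U\Sigma V^T\in\mathcal M_s$ be a compact singular value decomposition. The orthogonal projection onto the tangent space of $\mathcal M_s$ at $X$ is
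$$P_X(Y)=Y-(I-UU^T)Y(I-VV^T).$$

Let $F=f+\lambda\|\cdot\|_*$, where $f$ is differentiable and $\lambda\ge0$. The Riemannian gradient of $F$ on $\mathcal M_s$ is
$$\operatorname{grad}F(X)=P_X(\nabla f(X))+\lambda UV^T.$$
We call $X$ *stationary* if $\operatorname{grad}F(X)=0$. This refers only to the manifold containing $X$. The zero matrix is stationary, and so is every local minimizer of $F$ on any $\mathcal M_{\le s}$.

Define
$$G(X)=-(I-UU^T)\nabla f(X)(I-VV^T),\qquad a(X)=(\|G(X)\|_2-\lambda)_+ .$$
Then
$$-\nabla f(X)=\lambda UV^T+G(X)-\operatorname{grad}F(X).\tag{2}$$

## 3 Subspace Pursuit on Low-rank Matrix Varieties

We study the composite model
$$\min_X\ F(X)=f(X)+\lambda\|X\|_* .\tag{3}$$
Fix integers $k,r\ge1$. In this section we assume that there are constants $L,\mu>0$ such that the following hold for every $X$ of rank less than $k$.

**(A1)** For all unit vectors $u,v$ and all real $t$,
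$$f(X+tuv^T)\le f(X)+t\,u^T\nabla f(X)v+\tfrac L2t^2 .$$

**(A2)** For all $Z\in\mathcal M_{\le r}$,
$$f(Z)\ge f(X)+\langle\nabla f(X),Z-X\rangle+\tfrac\mu2\|Z-X\|^2 .$$

Put $\kappa=L/\mu$. The function $f$ need not be convex on the whole space.

> **Algorithm 1. Subspace pursuit for model (3)**
>
> Set $X_0=0$. For $j=0,1,\dots$:
>
> 1. Put $a_j=a(X_j)$. If $a_j=0$, stop and set $X_i=X_j$ for all $i>j$.
> 2. Take a leading singular pair $(u,v)$ of $G(X_j)$. Put $Y_j=X_j+t_juv^T$, where $t_j=a_j/L$ or $t_j$ is found by exact line search.
> 3. Starting from $Y_j$, find a stationary $X_{j+1}\in\mathcal M_{\le j+1}$ with $F(X_{j+1})\le F(Y_j)$.

This is the rank-increasing loop of [1–5] with increment one. Any solver may be used in Step 3, and it may return a saddle point. With line search, the algorithm needs none of $r$, $L$ and $\mu$.

The first lemma is standard.

**Lemma 1.** *For $j<k$, we have $F(X_j)-F(X_{j+1})\ge a_j^2/(2L)$.*

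*Proof.* Suppose $a_j>0$. Then $u^T\nabla f(X_j)v=-(a_j+\lambda)$. For $t\ge0$, (A1) and the triangle inequality give
$$F(X_j+tuv^T)\le F(X_j)-ta_j+\tfrac L2t^2 .$$
Take $t=a_j/L$. ∎

Now fix $Z\in\mathcal M_{\le r}$, write $z_i=\sigma_i(Z)$, and define
$$\psi(a)=\sum_{i=1}^r\Big(az_i-\frac\mu2z_i^2\Big)_+ ,\qquad a\ge0.\tag{4}$$

**Lemma 2.** *Every stationary $X$ of rank less than $k$ satisfies $F(X)-F(Z)\le\psi(a(X))$.*

*Proof.* Write $G=G(X)$. We have $\langle\lambda UV^T+G,X\rangle=\lambda\|X\|_*$. Hence (A2) and (2) give
$$F(X)-F(Z)\le\langle W,Z\rangle-\lambda\|Z\|_*-\frac\mu2\|Z\|^2-\frac\mu2\|X\|^2,$$
where $W=U(\lambda I+\mu\Sigma)V^T+G$. By (1), the right-hand side is at most
$$\sum_{i=1}^r\Big((\sigma_i(W)-\lambda)z_i-\frac\mu2z_i^2\Big)-\frac\mu2\sum_l\sigma_l(X)^2.\tag{5}$$

The two summands of $W$ have orthogonal column spaces and orthogonal row spaces. So the singular values of $W$ consist of the numbers $\lambda+\mu\sigma_l(X)$, one for each $l\le\operatorname{rank}X$, together with singular values of $G$.

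If $\sigma_i(W)=\lambda+\mu\sigma_l(X)$ is of the first kind, the $i$th term of (5) is at most $\frac\mu2\sigma_l(X)^2$. Each $l$ occurs at most once, so the last sum in (5) absorbs these terms. If $\sigma_i(W)$ is of the second kind, the $i$th term is at most $a(X)z_i-\frac\mu2z_i^2$. ∎

These two lemmas yield the main result.

**Theorem 1.** *Assume (A1) and (A2). Every run of Algorithm 1 satisfies, for all $Z\in\mathcal M_{\le r}$,*
$$F(X_k)-F(Z)\le\left(\frac{(4\kappa r-k)_+}{4\kappa r+k}\right)^2\big(F(0)-F(Z)\big)_+ .\tag{6}$$
*In particular, if $k\ge4\kappa r$, then*
$$F(X_k)\le\inf_{\operatorname{rank}Z\le r}F(Z).$$

The proof is in Appendix A. The usual greedy analysis amounts to bounding each term of (4) by $a^2/(2\mu)$, which gives geometric decay and hence a logarithm. However, the $i$th term vanishes once $a\le\mu z_i/2$. Since a stage gains at least $a^2/(2L)$, the number of stages that can be charged to this term is at most
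$$\int_{\mu z_i/2}^{\infty}\frac{2L}{a^2}\,z_i\,da=4\kappa ,$$
whatever the size of $z_i$.

*Remark 1.* The proof uses (A1) and (A2) only at the iterates and for the chosen $Z$. Suppose that the rank is raised by more than one per stage, as in [1], from a warm start at least as good as $Y_j$. If the assumptions hold at those iterates, (6) still holds with $k$ counting stages.

*Remark 2.* Lemma 2 needs the gradient to vanish on the whole tangent space. It does not cover methods that freeze the singular subspaces and refit only the core matrix, such as [7].

In practice Step 3 is solved approximately. The rank bound then remains independent of the accuracy.

**Theorem 2.** *Assume (A1) and (A2), and replace stationarity in Step 3 by $\|\operatorname{grad}F(X_{j+1})\|\le\varepsilon$. If $0<\eta<1$ and $k\ge4\kappa r/(1-\eta)$, then*
$$F(X_k)\le\inf_{\operatorname{rank}Z\le r}F(Z)+\frac{\varepsilon^2}{2\eta\mu}.$$
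*If also $\nabla f$ is $\bar L$-Lipschitz and $F$ is bounded below, all $k$ inner problems can be solved with at most $k+18\bar L(F(0)-\inf F)/\varepsilon^2$ proximal gradient steps in total.*

This proof is also in Appendix A.

## 4 Applications in Low-rank Representation and Sparse Approximation

### 4.1 Low-rank Representation

For a data matrix $D\ne0$, the LRR model minimizes $\|X\|_*+\gamma\|E\|_{2,1}$ subject to $DX+E=D$. Here $\|E\|_{2,1}$ is the sum of the column norms. Let $\Lambda$ be the multiplier and $\beta>0$ the penalty parameter. The $X$-update of the augmented Lagrangian method minimizes
$$F(X)=\|X\|_*+\frac\beta2\|DX-C\|^2,\qquad C=D-E+\Lambda/\beta.\tag{7}$$
Let $d_{\max}$ and $d_{\min}$ be the largest and smallest nonzero singular values of $D$, and put $\kappa_D=(d_{\max}/d_{\min})^2$.

**Corollary 1.** *The function (7) has a unique minimizer $X_*$ over all matrices. If $\operatorname{rank}X_*\le r$, then Algorithm 1 stops at $X_*$ after at most $\lceil4\kappa_Dr\rceil$ stages.*

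*Proof.* A minimizer exists by coercivity, and every minimizer is stationary. At a stationary point, multiplying (2) by $V$ gives $U=\beta D^T(C-DX)V$. So all stationary points lie in the space of matrices whose columns belong to the range of $D^T$.

On this space the quadratic term is $\beta d_{\min}^2$-strongly convex. This gives uniqueness, and it gives (A2) for the pairs $(X_j,X_*)$. Assumption (A1) holds with $L=\beta d_{\max}^2$. By Theorem 1 and Remark 1, the run reaches $X_*$ within the stated number of stages. There $a(X_*)=0$, since otherwise Step 2 would decrease $F$. ∎

Thus local optimization on the varieties computes the exact convex update. The bound improves on the rank of the data whenever $\lceil4\kappa_Dr\rceil<\operatorname{rank}D$. It concerns one $X$-update, and makes no claim about the outer penalty schedule of [1].

### 4.2 Low-rank Least Squares

**Corollary 2.** *Let $\mathcal A$ be linear, with $\|\mathcal A(uv^T)\|^2\le L$ for all unit $u,v$. Suppose that $\|\mathcal A(Y)\|^2\ge\mu\|Y\|^2$ on $\mathcal M_{\le k+r}$, and that $k\ge4rL/\mu$. For every $b$, Algorithm 1 applied to $\frac12\|\mathcal A(X)-b\|^2$ gives*
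$$\|\mathcal A(X_k)-b\|\le\min_{\operatorname{rank}Z\le r}\|\mathcal A(Z)-b\| .$$
*If $b=\mathcal A(Z)$ with $\operatorname{rank}Z\le r$, then $X_k=Z$.*

*Proof.* The hypotheses imply (A1) and (A2), so Theorem 1 applies with $\lambda=0$. In the last case, $\mathcal A(X_k-Z)=0$ and $X_k-Z\in\mathcal M_{\le k+r}$. ∎

### 4.3 Orthogonal Matching Pursuit

Let $g$ be differentiable on $\mathbb R^n$. OMP starts from $x_0=0$ and $S_0=\emptyset$. It forms $S_{j+1}$ by adding to $S_j$ an index that maximizes $|\partial_ig(x_j)|$. It then takes $x_{j+1}$ to minimize $g$ over vectors supported on $S_{j+1}$. Forward regression instead adds the index that gives the smallest new value.

**Corollary 3.** *Suppose that, at every $x$ with fewer than $k$ nonzero entries, $g$ satisfies (A1) along coordinate directions and (A2) against all $r$-sparse vectors. Then OMP and forward regression satisfy (6), with $g,x_k,z$ in place of $F,X_k,Z$, for every $r$-sparse $z$. In particular, $g(x_k)\le g(z)$ if $k\ge4\kappa r$.*

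*Proof.* Put $a_j=\|\nabla g(x_j)\|_\infty$. Either method gains at least $a_j^2/(2L)$ in step $j$. The gradient vanishes on $S_j$, and $x_j$ vanishes off $S_j$. So (A2) gives
$$g(x_j)-g(z)\le\sum_{i\notin S_j}\Big(a_j|z_i|-\frac\mu2z_i^2\Big).$$
This is at most $\psi(a_j)$, where $\psi$ is formed from the $r$ largest numbers $|z_i|$. Apply Lemma 3 of Appendix A. ∎

For example, let $A$ have unit columns, and suppose that the Gram matrix of any $6r$ or fewer columns has smallest eigenvalue at least $4/5$. Then, for every $b$,
$$\|Ax_{5r}-b\|\le\min_{z\ r\text{-sparse}}\|Az-b\| .$$
This is an inequality of the type proved in [13, 14], with constant exactly one.

## 5 Worst-case Examples and Analysis

We now show that Theorem 1 cannot be improved asymptotically. Call a run $X_0,\dots,X_k$ *regular* if the leading singular value of $G(X_j)$ is simple for $j<k$, and each $X_j$ is a strict local minimizer of $F$ on $\mathcal M_{\le j}$. Our examples are regular, so they rely neither on ties nor on saddle points. In both of them $\lambda=0$.

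The first example attains the whole curve, even with the ordinary condition number.

**Theorem 3.** *Fix $r\ge1$ and $0<\tau<1$. For every large $k$ there are a function $f$ on square matrices, a matrix $Z$ of rank $r$, and a regular run of Algorithm 1 with the following properties. The function $f$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient on the whole space. As $k\to\infty$,*
$$\frac{k}{4\kappa r}\to\tau,\qquad\frac{f(X_k)-f(Z)}{f(0)-f(Z)}\to\left(\frac{1-\tau}{1+\tau}\right)^2 .$$

One might expect a smaller constant for quadratic losses whose global minimizer has low rank. The second example rules this out. Here $L$ is the rank-one constant of (A1).

**Theorem 4.** *For every $\varepsilon>0$ there are an integer $r$, a matrix $Z$ of rank $r$, and an injective linear map $\mathcal A$ with the following properties. The function $f(X)=\frac12\|\mathcal A(X-Z)\|^2$ satisfies (A1) and (A2) without any rank restrictions. With $\kappa=L/\mu$, a regular run of Algorithm 1 has $f(X_k)>0$ for some $k\ge(4-\varepsilon)\kappa r$.*

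The proofs are in Appendix B. Both examples are first built for vectors, so both lower bounds also hold for OMP in the setting of Corollary 3.

## 6 Conclusions

Under rank-one smoothness and restricted strong convexity, subspace pursuit matches the best matrix of rank $r$ by rank $\lceil4\kappa r\rceil$. Stationarity at each stage is enough, and the constant 4 is optimal. The same holds for OMP.

The lower bounds concern pursuit with a local inner solver, and do not apply to arbitrary algorithms. They are asymptotic in $\kappa$. The exact worst case for a fixed small condition number is not determined here.

## Appendix A

The upper bounds rest on a lemma about real sequences.

**Lemma 3.** *Let $\psi$ be given by (4) with $z_1,\dots,z_r\ge0$, and let $k\ge1$. Suppose that for $0\le j<k$,*
$$a_j\ge0,\qquad h_j\le\psi(a_j),\qquad h_j-h_{j+1}\ge\frac{a_j^2}{2L}.$$
*If $h_k>0$, then $k<4\kappa r$ and*
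$$h_k\le\left(\frac{4\kappa r-k}{4\kappa r+k}\right)^2h_0 .$$

*Proof.* All $h_j$ are positive. Hence all $a_j$ are positive and $h_j$ decreases strictly. The function $\psi$ is continuous, piecewise linear and unbounded. It vanishes at zero and increases strictly where it is positive. Let $\alpha(h)$ be its inverse for $h>0$.

For $h\in[h_{j+1},h_j]$ we have $\alpha(h)\le a_j$. So the integral of $2L/\alpha(h)^2$ over this interval is at least one. Summing over $j$ and substituting $h=\psi(a)$ gives
$$k\le2L\int_{\alpha(h_k)}^{\alpha(h_0)}\frac{\psi'(a)}{a^2}\,da .$$

Put
$$q=\frac{\alpha(h_k)}{\alpha(h_0)}\in(0,1),\qquad b_i=\frac{\mu z_i}{2\alpha(h_k)},\qquad\tau_i=\min\{1,b_i\}-\min\{1,qb_i\}.$$
Almost everywhere, $\psi'(a)$ is the sum of those $z_i$ with $\mu z_i/2<a$. Integrating term by term, we obtain
$$k\le4\kappa\sum_{i=1}^r\tau_i=4\kappa r\tau,\tag{8}$$
where $\tau$ is the mean of the $\tau_i$. Since $0\le\tau_i\le1-q<1$, this proves $k<4\kappa r$.

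For the second claim, put $C=2\alpha(h_k)^2/\mu$. Then
$$h_k=C\sum_ib_i(1-b_i)_+,\qquad h_0=C\sum_ib_i(q^{-1}-b_i)_+ .$$
Let $c_i=\tau_i/(1-q)\in[0,1]$. For every $i$,
$$b_i(1-b_i)_+\le c_i(1-c_i),\qquad b_i(q^{-1}-b_i)_+-b_i(1-b_i)_+\ge\tau_i/q .$$
Indeed, if $b_i\le1$, then $c_i=b_i$ and both are equalities. If $b_i>1$, the left-hand sides are $0$ and $b_i\tau_i/q$.

Let $c=\tau/(1-q)$ be the mean of the $c_i$. Summing, and using concavity in the first inequality, gives
$$h_k\le Cr\,c(1-c),\qquad h_0-h_k\ge Cr\tau/q .$$
The nonnegative numbers $qc$ and $1-c$ have sum $1-\tau$. Therefore
$$\frac{h_k}{h_0-h_k}\le\frac{qc(1-c)}{\tau}\le\frac{(1-\tau)^2}{4\tau}.$$
Equivalently, $h_k/h_0\le(1-\tau)^2/(1+\tau)^2$. This bound decreases in $\tau$ on $(0,1)$, and $\tau\ge k/(4\kappa r)$ by (8). ∎

**Proof of Theorem 1.** Put $h_j=F(X_j)-F(Z)$. If $h_k\le0$, there is nothing to prove. Otherwise Lemmas 1 and 2 verify the hypotheses of Lemma 3. ∎

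**Proof of Theorem 2.** Lemma 1 does not use stationarity. In the proof of Lemma 2, equation (2) now contributes the additional term
$$-\langle\operatorname{grad}F(X),Z-X\rangle\le\frac{\varepsilon^2}{2\eta\mu}+\frac{\eta\mu}2\|Z-X\|^2 .$$
So Lemma 3 applies to $h_j=F(X_j)-F(Z)-\varepsilon^2/(2\eta\mu)$, with $(1-\eta)\mu$ in place of $\mu$. This proves the first claim.

For the second claim, start stage $j$ at $Y_j$ and repeat the step
$$X^+\in\arg\min_{X'\in\mathcal M_{\le j+1}}\ \lambda\|X'\|_*+\bar L\|X'-Q\|^2,\qquad Q=X-\frac{\nabla f(X)}{2\bar L}.$$
By (1), such an $X^+$ is obtained by keeping the $j+1$ leading singular values of $Q$ and soft-thresholding them at $\lambda/(2\bar L)$. Comparison with $X'=X$ gives
$$F(X)-F(X^+)\ge\tfrac{\bar L}2\|X^+-X\|^2 .$$
The formula for $X^+$ gives
$$\operatorname{grad}F(X^+)=P_{X^+}\big(\nabla f(X^+)-\nabla f(X)+2\bar L(X-X^+)\big),$$
whose norm is at most $3\bar L\|X^+-X\|$. Hence every step either ends its stage or decreases $F$ by more than $\varepsilon^2/(18\bar L)$. ∎

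## Appendix B

We first transfer examples from vectors to matrices.

**Lemma 4.** *Let $g$ be differentiable and $\mu$-strongly convex on $\mathbb R^n$, and let $\nu\ge\mu$. Suppose that OMP produces $x_0,\dots,x_k$ without ties. Suppose also that each $x_j$ has exactly $j$ nonzero entries, all of modulus greater than $\|\nabla g(x_j)\|_\infty/\nu$. Define*
$$f(X)=g(X_{11},\dots,X_{nn})+\frac\nu2\sum_{i\ne l}X_{il}^2 .\tag{9}$$
*Then $X_j=\operatorname{diag}(x_j)$ is a regular run of Algorithm 1 with $\lambda=0$.*

*Proof.* The matrix $\nabla f(X_j)$ is diagonal and vanishes on the support of $x_j$. So $X_j$ is stationary, and Step 2 selects the same coordinate as OMP. Since $x_{j+1}$ minimizes $g$ on the enlarged support, $f(X_{j+1})\le f(Y_j)$.

It remains to prove local minimality. List the support first, and let $\Sigma$ be the nonzero block of $X_j$. Every nearby point of $\mathcal M_{\le j}$ has the form
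$$X=\begin{pmatrix}\Sigma+E_1&E_2\\E_3&E_3(\Sigma+E_1)^{-1}E_2\end{pmatrix}.$$
Strong convexity of $g$ gives
$$f(X)-f(X_j)\ge\frac\mu2\|E_1\|^2+\frac\nu2\big(\|E_2\|^2+\|E_3\|^2\big)-a_j\|(\Sigma+E_1)^{-1}\|_2\|E_2\|\|E_3\| .$$
By hypothesis $a_j\|\Sigma^{-1}\|_2<\nu$. So the right-hand side is positive for all nearby $X\ne X_j$. ∎

### Proof of Theorem 3

We prescribe the iterates, gradients and values of an OMP run, and then interpolate them. Asymptotic notation refers to $k\to\infty$ with $r,\tau$ fixed, and is uniform in all indices.

**The data.** Put $\delta=k^{-2/3}$, $\rho=1-\delta$ and $\ell=k/(4r\tau)$. For $0\le j\le k$, let
$$a_j=\Big(1-\tau+\frac{2\tau j}k\Big)^{-1},\qquad h_j=r\Big(a_j-\frac12\Big).$$
The $a_j$ decrease, and are bounded above and away from zero. Direct computation gives
$$h_j-h_{j+1}=\frac{a_ja_{j+1}}{2\ell},\qquad\frac{h_k}{h_0}=\left(\frac{1-\tau}{1+\tau}\right)^2.\tag{10}$$

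Use coordinates $0,\dots,k$ and $r$ further coordinates. Let $z$ be the indicator vector of the further ones. Define the prescribed negative gradient $c_j$ to equal $\rho a_j$ on the support of $z$, and
$$(c_j)_l=0\quad(l<j),\qquad(c_j)_l=a_l\rho^{\,l-j}\quad(j\le l\le k).$$
Define $x_j$, supported on $\{0,\dots,j-1\}$, by
$$(x_j)_i=\frac2{a_i}\big[h_i-h_{i+1}+\delta(h_{i+1}-h_j)\big].$$

For $i\ge j$ we have $\langle c_i,x_j\rangle=0$. For $i<j$ we have $\langle c_i,x_j\rangle=a_i(x_j)_i+\rho\langle c_{i+1},x_j\rangle$, so downward induction gives $\langle c_i,x_j\rangle=2(h_i-h_j)$. Thus, for all $i,j$,
$$h_i-h_j+\langle c_j,x_i-x_j\rangle=|h_i-h_j|.\tag{11}$$

**Estimates.** Let $i<j$ and $d=j-i$. By (10), $h_i-h_j$ is of order $d/k$. The vector $x_j-x_i$ has $d$ entries of size $O(\delta)$, and its other nonzero entries have size $O(\delta d/k)$. Since $k\delta^2\to0$,
$$\|x_j-x_i\|^2=o(h_i-h_j),\qquad\|x_j\|^2=o(1).\tag{12}$$

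The support of $z$ contributes $O(d^2/k^2)=o(d)$ to $\|c_i-c_j\|^2$. Since the $a_l$ decrease, the other coordinates contribute at most
$$\begin{aligned}\sum_{l=i}^{j-1}a_l^2\rho^{2(l-i)}+a_j^2\frac{(1-\rho^d)^2}{1-\rho^2}&\le\sum_{l=i}^{j-1}a_l^2+a_j^2\Big(\frac{2(1-\rho^d)}{1-\rho^2}-d\Big)\\&\le(1+\delta)\sum_{l=i}^{j-1}a_l^2 .\end{aligned}$$
The last step uses $1-\rho^d\le d\delta$. With (10), this yields
$$\|c_i-c_j\|^2\le(2+o(1))\,\ell\,(h_i-h_j).\tag{13}$$

**Interpolation.** Put $\phi_j=h_j-\frac12\|x_j\|^2$ and $y_j=-c_j-x_j$. By (11)–(13), there is $M\ge\ell$ with $M=(1+o(1))\ell$ such that, for all $i,j$,
$$\phi_i-\phi_j-\langle y_j,x_i-x_j\rangle=|h_i-h_j|-\tfrac12\|x_i-x_j\|^2\ge\frac{\|y_i-y_j\|^2}{2M}.\tag{14}$$

We use the interpolation construction of Taylor, Hendrickx and Glineur [20]. With $p$ ranging over probability vectors, define
$$\phi(x)=\max_p\Big\{\sum_jp_j\Big[\phi_j+\langle y_j,x-x_j\rangle+\frac{\|y_j\|^2}{2M}\Big]-\frac1{2M}\Big\|\sum_jp_jy_j\Big\|^2\Big\}.$$
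This is the conjugate of the sum of $\|\cdot\|^2/(2M)$ and a polyhedral convex function. Hence it is convex with an $M$-Lipschitz gradient.

At $x=x_i$, (14) bounds the expression in braces by $\phi_i-\|y_i-\sum_jp_jy_j\|^2/(2M)$. The value $\phi_i$ is attained when $p_i=1$. Therefore $\phi(x_i)=\phi_i$ and $\nabla\phi(x_i)=y_i$.

**Conclusion.** Let $g=\phi+\frac12\|\cdot\|^2$ and $\kappa=M+1$. Then $g$ is 1-strongly convex, its gradient is $\kappa$-Lipschitz, and $k/(4\kappa r)\to\tau$. Moreover, $g(x_j)=h_j$ and $\nabla g(x_j)=-c_j$.

The vector $c_j$ is nonnegative, vanishes on the support of $x_j$, and has its unique largest entry $a_j$ at coordinate $j$. So the $x_j$ are the OMP iterates. By (10), each of the $j$ nonzero entries of $x_j$ is at least $a_j/\ell>a_j/\kappa$. Lemma 4 therefore applies with $\nu=\kappa$. The function (9) has the same convexity and smoothness constants as $g$.

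Finally, $\|y_j\|^2/M=O(1/(k\delta))=o(1)$. Dropping the negative term in the definition of $\phi$ gives
$$g(z)\le\frac r2+\max_j\Big[h_j-\rho ra_j+\frac12\|x_j\|^2+\frac{\|y_j\|^2}{2M}\Big]=o(1).$$
With $Z=\operatorname{diag}(z)$, the ratio in the theorem is thus at least $h_k/h_0-o(1)$. Equation (10) identifies this value, and Theorem 1 gives the matching upper limit. ∎

### Proof of Theorem 4

We construct an upper triangular matrix $R$ and a sparse vector $z$ such that OMP, applied to $g(x)=\frac12\|R(x-z)\|^2$, selects the coordinates in their natural order.

**The construction.** Let $1/\delta\ge10$ be an integer, and put $\rho=1-\delta$. Let $T,q,p$ be positive integers with $q\ge T$ and $p\ge4$. Put
$$s=\frac p{2\rho^3},\qquad\theta=\frac{s-1}p .$$
We take $p$ large enough that $\frac12\le\theta\le1$.

Divide the coordinates into consecutive groups
$$A_1,B_1,\ A_2,B_2,\ \dots,\ A_T,B_T,\ A_{T+1}.$$
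Their sizes are $|A_t|=q$ and $|B_t|=pq$ for $t\le T$, and $|A_{T+1}|=4q/\delta$.

Let $z$ equal $s\rho^t$ on $A_t$ for $t\le T$, equal $s\rho^{T+1}/4$ on $A_{T+1}$, and vanish elsewhere. It has $r=Tq+4q/\delta$ nonzero entries. For $t\le T+1$, the sum of its entries on $A_t\cup\dots\cup A_{T+1}$ is
$$S_t=qs\rho^t/\delta .$$

Write $t^+=\min\{t+2,T+1\}$. Define three matrices, with all unspecified entries equal to zero:

- $J$ is diagonal, with entries $2/\sqrt p$ on $A_{T+1}$ and $1$ elsewhere.
- $K_{il}=\theta/q$ for $i\in A_t$, $l\in B_t$ and $t\le T$.
- $H_{il}=\rho^t/S_{t^+}$ for $i\in B_t$ and $l\in A_{t^+}\cup\dots\cup A_{T+1}$.

Note that
$$\rho^t/S_{t^+}\le\frac{2\delta\rho}{pq}.\tag{15}$$
The matrices $K$ and $H$ are strictly upper triangular, and $K^2=H^2=0$. Set
$$R=(I-K)J(I+H)=J-K+H-KH,\qquad R^{-1}=(I-H)J^{-1}(I+K).$$

The vector $Hz$ equals $\rho^t$ on $B_t$. Since $s-\theta p=1$, the vector $b=Rz$ equals $\rho^t$ on $A_t\cup B_t$ for $t\le T$. On $A_{T+1}$ it equals $Jz$.

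**The order of selection.** Since $R$ is upper triangular, the minimizer of $g$ on the first $j$ coordinates is $x_j=R^{-1}b_{\le j}$. The negative gradient there is $c=R^Tb_{>j}$. The subscripts on $b$ indicate which entries are kept.

Let $k=Tq(p+1)-1$ and $j\le k$. Then $j+1\in A_t\cup B_t$ for some $t\le T$, and $c_{j+1}=\rho^t$. We claim that $0\le c_l\le\rho^t$ for every $l>j$.

If $l\in B_w$, then $w\ge t$ and $(1-\theta)\rho^w\le c_l\le\rho^w$, as required.

Suppose that $l\in A_w$. Then $c_l$ is $J_{ll}b_l$ plus one contribution from each block $A_u\cup B_u$ with $u\ge t$ and $u^+\le w$. Put $\pi_u=pq\rho^{2u}/S_{u^+}$, so that $\pi_u\le2\delta\rho^{u+1}$ by (15). The rows of $B_u$ together contribute $\pi_u$, and those of $A_u$ contribute $-\theta\pi_u$.

A block with $u>t$ therefore contributes a number in $[0,\pi_u/2]$. The block $u=t$ may have lost an initial segment of its rows. Since $A_t$ precedes $B_t$, it contributes a number in $[0,\pi_t]$. In particular $c_l\ge0$. For the upper bound there are three cases.

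- If $w\le\min\{t+1,T\}$, no block contributes and $c_l=\rho^w\le\rho^t$.
- If $t+2\le w\le T$, then
$$c_l\le\rho^w+\delta\rho^{t+1}+\delta\sum_{u=t}^{w-2}\rho^{u+1}=(1-\delta^2)\rho^t .$$
- If $w=T+1$, then $J_{ll}b_l=\rho^{T-2}/2\le\rho^{T+2}$. The preceding calculation applies with $w$ replaced by $T+2$.

This proves the claim. So $x_0,\dots,x_k$ is an OMP run, possibly with ties. Also $g(x_k)>0$, because $x_k$ vanishes on $A_{T+1}$.

**The size of the selected entries.** For $j$ and $t$ as above, write $x_j=(I-H)y$ with $y=(I+K)b_{\le j}$. On a selected coordinate $i\in A_u$,
$$\rho^u\le(x_j)_i=y_i\le z_i .$$
On unselected coordinates $y$ vanishes.

Now let $i\in B_u$ be selected. If $u^+>t$, then $(x_j)_i=\rho^u$. Otherwise $u^+=u+2\le t$, and
$$(x_j)_i\ge\rho^uS_{t+1}/S_{u+2}=\rho^{t-1}.$$
Thus every selected entry is at least $\rho^t=\|\nabla g(x_j)\|_\infty$. The condition on entries in Lemma 4 holds for every $\nu>1$.

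**The condition number.** Put $\eta=\sqrt{T/q}\le1$. By (15), every column of $R-J$ has norm at most $\eta$. Hence every entry of $R^TR-J^2$ has modulus at most $3\eta$.

Define $f$ by (9) with $\nu=1+\eta$, and put $Z=\operatorname{diag}(z)$. Then $f(X)=\frac12\|\mathcal A(X-Z)\|^2$ for an injective linear map $\mathcal A$. For unit vectors $u,v$, the diagonal $d$ of $uv^T$ satisfies $\|d\|_1\le1$. Therefore
$$\|\mathcal A(uv^T)\|^2=\|Rd\|^2+\nu(1-\|d\|^2)\le\|d\|^2+3\eta+\nu(1-\|d\|^2)\le1+4\eta .$$
So (A1) holds with $L=1+4\eta$. Assumption (A2) holds with $\mu=\|R^{-1}\|_2^{-2}\le1$.

Let $p\to\infty$ with the other parameters fixed. By (15), $\|H\|^2=O(1/p)$. Also $\|K\|_2=\theta\sqrt p$, and $K$ vanishes in the rows and columns of $A_{T+1}$. Thus
$$\|R^{-1}\|_2\le(1+o(1))\max\Big\{1+\theta\sqrt p,\ \frac{\sqrt p}2\Big\}=(1+o(1))\frac{\sqrt p}{2\rho^3}.$$
It follows that
$$\liminf_{p\to\infty}\frac k{\kappa r}\ge\frac{4\rho^6}{(1+4\eta)\big(1+4/(\delta T)\big)} .$$
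Choose $\delta$ small, and then choose $T$, $q$ and $p$ large in this order. We obtain $k/(\kappa r)>4-\varepsilon$.

**Removing ties.** Replace $R$ by $R\Gamma$ and $z$ by $\Gamma^{-1}z$, where $\Gamma$ is diagonal with strictly decreasing positive entries close to one. The iterates become $\Gamma^{-1}x_j$, and the negative gradients become $\Gamma c$. Coordinate $j+1$ is now the unique choice at each step. For $\Gamma$ close enough to $I$, the strict inequalities required in Lemma 4 persist, and so does $k/(\kappa r)>4-\varepsilon$. Lemma 4 completes the proof. ∎
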